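\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbf X}
\newcommand{\ee}{\mathrm e}
\newcommand{\jj}{\mathrm j}
\newcommand{\SNR}{\mathrm{SNR}}

\begin{document}

\title{The Detection Cost of a Large Coarray:\\ Sharp Asymptotic Threshold and SNR Limits for Sparse Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The difference coarray of a sparse array with $N$ sensors can have on the order of $N^2$ elements, against $2N-1$ for the uniform linear array (ULA). We determine what this costs when one sinusoid of unknown continuous frequency must be detected in white Gaussian noise of known variance. The results hold to first order as $N\to\infty$, at a fixed false alarm probability, over all arrays with integer positions. Let the coarray have $(\rho+o(1))N^2$ elements, and put $p=\max\{1/2,\sqrt{1-\rho}\}$. For a fixed number of snapshots, the constant false alarm rate (CFAR) threshold of the generalized likelihood ratio test is asymptotically at least $1+2\sqrt{p(1-p)}$ times that of the ULA, and every detector needs at least $1/p$ times the signal-to-noise ratio (SNR) needed with the ULA. One family of arrays attains both factors, which reach $3.01$ dB at $\rho=3/4$. Balanced nested and coprime arrays pay the full $3.01$ dB although they have $\rho\le1/2$. The sharp SNR limit over all detectors is also obtained for an arbitrary number of snapshots. The proofs combine Szemer\'edi's regularity lemma, a truncated second moment bound and an extremal inequality for graphs.
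\end{abstract}

\section{Introduction}

Line spectrum detection asks whether noisy samples contain a sinusoid of unknown frequency, and it is the first step of direction finding in radar and sonar. Newtonized orthogonal matching pursuit \cite{nomp} and its multisnapshot version \cite{mnomp} make this decision with a constant false alarm rate (CFAR) threshold. Jiang, Zhu, Qu and Eldar \cite{emnomp} calibrated the generalized likelihood ratio test (GLRT) over the continuous frequency domain for the uniform linear array (ULA), and converted differences between thresholds into signal-to-noise ratio (SNR) gains. After they center the array, its geometry enters their formula only through the variance of the sensor positions. This raises the question of how the threshold, and the SNR needed for detection, depend on where the sensors are placed.

Minimum-redundancy \cite{moffet}, nested \cite{nested} and coprime \cite{coprime} arrays place $N$ sensors so that their pairwise differences, the coarray, take on the order of $N^2$ values. The covariance matrix of uncorrelated sources has one entry per difference, so a large coarray is necessary for identifying many more sources than sensors from that matrix. Estimation accuracy for such arrays is studied in \cite{wang}, sidelobe errors in \cite{athley}, and detection by particular coprime processors in \cite{adhikari}. Level-crossing and tube formulas \cite{davies,worsley,develter} describe the false alarm probability of a fixed array at high thresholds. For growing arrays, the scan of pure noise is a random Fourier series. The order of its maximum goes back to Salem and Zygmund \cite{salem} for consecutive positions, and is known up to a constant factor for arbitrary positions \cite{marcus}. That constant factor is exactly what decides a loss in decibels. Sharp detection boundaries are known for uniform sampling \cite{cai}. We know of no earlier sharp lower bound that covers all arrays with a given coarray size.

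This paper gives such bounds, to first order as $N\to\infty$, for integer positions and white Gaussian noise of known variance. Let the coarray have $(\rho+o(1))N^2$ elements and put $p=\max\{1/2,\sqrt{1-\rho}\}$. For a fixed number of snapshots and a fixed false alarm probability, the least possible ratio of the GLRT threshold to that of the ULA is $1+2\sqrt{p(1-p)}$ (Theorem~\ref{thm:threshold}). The least possible ratio of required SNRs, over all arrays and all detectors, is $1/p$. Theorem~\ref{thm:snr} gives the latter limit for any number of snapshots. Both limits are attained by a ULA together with randomly placed sensors.

The difficulty is that a large coarray does not imply low sidelobes. The beam pattern of a nested array is large on a set of frequencies of measure about $1/N$, as for the ULA, so counting nearly orthogonal beams reveals no loss. We instead split an arbitrary array into boundedly many subarrays and record in a graph which pairs of subarrays rarely have a lobe at the same frequency. This leads to an optimization problem shaped like the ground state formulas of generalized random energy models \cite{derrida,bolthausen}, which we bound sharply in terms of the density of the graph. The probabilistic step is the truncated second moment method \cite{ingster}.

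\section{Problem Setup and a Brief Review of the Continuous-Domain GLRT}

An \emph{array} is a set $\A$ of $N$ integers. Its aperture is $\max\A-\min\A$, and its \emph{coarray density} is
\begin{align}
\rho(\A)=|\A-\A|/N^2,\qquad \A-\A=\{n-n':n,n'\in\A\}.
\end{align}
Let $\mathbf y_n\in\mathbb C^T$ collect the $T$ snapshots at position $n\in\A$. We test
\begin{align}\label{model}
\begin{cases}
\mathcal H_0:\ \mathbf y_n=\mathbf g_n,\\
\mathcal H_1:\ \mathbf y_n=\ee^{\jj n\omega_0}\mathbf x+\mathbf g_n,
\end{cases}
\end{align}
where $\omega_0\in[0,2\pi)$ and $\mathbf x\in\mathbb C^T$ are unknown and the $\mathbf g_n\sim\mathcal{CN}(\mathbf 0,\mathbf I_T)$ are independent. The known noise variance has been scaled to one. The integrated SNR is $\SNR_{\rm int}=N\|\mathbf x\|^2$. We write $P_0$ and $\E_0$ for probability and expectation under $\mathcal H_0$.

The beam and the beam pattern of a nonempty subarray $\B\subseteq\A$ are
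\begin{align}
\X_\B(\omega)=\frac1{\sqrt{|\B|}}\sum_{n\in\B}\ee^{-\jj n\omega}\mathbf y_n,\qquad
\varphi_\B(\omega)=\frac1{|\B|}\sum_{n\in\B}\ee^{\jj n\omega}.
\end{align}
Under $\mathcal H_0$, $\|\X_\B(\omega)\|^2$ has the unit-scale $\mathrm{Gamma}(T)$ distribution, and $\E_0[\X_\B(\omega)\X_\B(\omega')^{\rm H}]=\varphi_\B(\omega'-\omega)\mathbf I_T$. Let $\lambda$ be the uniform probability measure on the frequency circle. Parseval's identity gives
\begin{align}\label{parseval}
\lambda\{|\varphi_\B|>r\}\le\frac1{r^2|\B|},\qquad r>0.
\end{align}

Fix a false alarm probability $\alpha\in(0,1)$. The GLRT compares the maximum of $L_\A(\omega)=2\|\X_\A(\omega)\|^2$ with the CFAR threshold
\begin{align}
\tau_\A=\min\Big\{\tau:P_0\big(\max_\omega L_\A(\omega)>\tau\big)\le\alpha\Big\}.
\end{align}
In \cite{emnomp}, a target counts as detected when $L_\A(\omega_0)>\tau_\A$. This has probability $Q_T(\sqrt{2\,\SNR_{\rm int}},\sqrt{\tau_\A})$, where $Q_T$ is the Marcum function. For fixed $T$ and a fixed detection probability in $(0,1)$, the SNR required in this sense is $(1+o(1))\tau_\A/2$ as $\tau_\A\to\infty$. For the ULA $\{0,\ldots,N-1\}$, the threshold in \cite{emnomp} is the larger root of
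\begin{align}\label{rice}
\alpha=\sqrt{2\pi\Lambda}\,\frac{\tau^{T-1/2}\ee^{-\tau/2}}{2^{T-1}\Gamma(T)},
\end{align}
where $\Lambda=(N^2-1)/12$ is the variance of the positions. For fixed $T$, this root is $(2+o(1))\ln N$.

From now on limits are taken as $N\to\infty$, and $T$ may depend on $N$. Define
\begin{align}
I_T(s)=s-T\ln(1+s/T),\qquad s\ge0,
\end{align}
and let $s_T(\cdot)$ be its inverse function. Since $I_T'(s)=s/(T+s)$,
\begin{align}\label{Iprop}
cI_T(s)\le I_T(cs)\le c^2I_T(s)\quad(c\ge1),\qquad I_T(s)\le\min\Big\{s,\frac{s^2}{2T}\Big\}.
\end{align}
Hence $s_T(\ell)\ge\max\{\ell,\sqrt{2T\ell}\}$ and $s_T(2\ell)\le2s_T(\ell)$. Moreover, $s_T(\ell)\sim\ell$ if $T/\ell\to0$, and $s_T(\ell)\sim\sqrt{2T\ell}$ if $T/\ell\to\infty$. For $\rho\in[0,1]$ and $p\in[1/2,1]$, put
\begin{align}
p(\rho)&=\max\{1/2,\sqrt{1-\rho}\},\\
\kappa(p)&=\big(\sqrt p+\sqrt{1-p}\big)^2=1+2\sqrt{p(1-p)},\\
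\SNR_*(p)&=\min\{s_T(\ln N)/p,\ s_T(2\ln N)\}.
\end{align}
The function $\kappa$ is decreasing, so $\kappa(p(\rho))$ is continuous and nondecreasing in $\rho$.

\section{Detection Limits of Sparse Arrays and their Comparison with the ULA}

The lower bounds use two published results. In a graph, let $e(X,Y)$ be the number of edges between disjoint vertex sets $X$ and $Y$, and let $d(X,Y)=e(X,Y)/(|X||Y|)$. Call the pair $(X,Y)$ \emph{$\epsilon$-regular} if
\begin{align}\label{regular}
\big|e(X',Y')-d(X,Y)|X'||Y'|\big|\le\epsilon|X||Y|\quad\text{for all }X'\subseteq X,\ Y'\subseteq Y.
\end{align}
This property is implied by the usual definition of regularity.

\begin{lemma}[{\cite{szemeredi,komlos}}]\label{lem:reg}
For every $\epsilon>0$ there is $k_{\max}$ such that the vertices of every sufficiently large graph can be partitioned into $k$ parts, $1/\epsilon\le k\le k_{\max}$, whose sizes differ by at most one, and all but at most $\epsilon k^2$ of the pairs of parts are $\epsilon$-regular.
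\end{lemma}

\begin{lemma}[{\cite{nelson,neveu}}]\label{lem:nelson}
Let $(\xi_m,\xi_m')$ be finitely many independent pairs of jointly Gaussian standard real variables, each pair having correlation in $[0,r]$. For nonnegative measurable $f$ and $g$,
\begin{align}
\E[f(\xi)g(\xi')]\le\big(\E f(\xi)^{1+r}\big)^{\frac1{1+r}}\big(\E g(\xi')^{1+r}\big)^{\frac1{1+r}}.
\end{align}
\end{lemma}

\subsection{From the Coarray to a Bounded Graph}

Consider a partition $\A=\A_1\cup\cdots\cup\A_k$ and a simple graph $H$ on $V=\{1,\ldots,k\}$. Write $\X_i=\X_{\A_i}$ and $\varphi_i=\varphi_{\A_i}$. We call the partition together with $H$ a \emph{$(\delta,C)$-model} of $\A$ if $|\A_i|\ge N/C$ for every $i$ and
\begin{align}\label{edge}
\lambda\{|\varphi_i|>\delta,\ |\varphi_l|>\delta\}\le C/N^2\quad\text{for every edge $il$ of }H.
\end{align}
In particular, $k\le C$. The density $\rho_H$ is twice the number of edges of $H$ divided by $k^2$. A set $S\subseteq V$ is \emph{independent} if it contains no edge.

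\begin{lemma}\label{lem:model}
For every $\delta\in(0,1)$ there are $C$ and $N_0$ such that every array with $N\ge N_0$ has a $(\delta,C)$-model whose parts differ in size by at most one and for which $\rho_H\ge\rho(\A)-2\delta$.
\end{lemma}

\begin{proof}
For each positive element of $\A-\A$, choose one pair of sensors at that distance. The chosen pairs form a graph $G$ on $\A$. It has $|\A-\A|-1$ ordered adjacent pairs $(n,n')$, and their differences $n-n'$ are all distinct.

Apply Lemma~\ref{lem:reg} to $G$ with $\epsilon=\delta^3/32$. Join $i$ and $l$ in $H$ when $(\A_i,\A_l)$ is $\epsilon$-regular and $d(\A_i,\A_l)\ge\delta$. An adjacent pair of $G$ lies over an edge of $H$, inside a part, in an irregular pair of parts, or in a pair of density below $\delta$. Therefore
\begin{align*}
|\A-\A|-1\le(N+k)^2(\rho_H+1/k+2\epsilon+\delta),
\end{align*}
which gives $\rho_H\ge\rho(\A)-2\delta$ for large $N$.

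For an edge $il$ of $H$, define
\begin{align*}
F(\omega)=\frac1{|\A_i||\A_l|}\sum_{\substack{n\in\A_i,\ n'\in\A_l\\ nn'\text{ an edge of }G}}\ee^{\jj(n-n')\omega}.
\end{align*}
By bilinearity, \eqref{regular} extends from indicators of subsets to functions with values in $[0,1]$. A complex function bounded by one is a combination of four such functions with coefficients $\pm1,\pm\jj$. Hence
\begin{align*}
\big|F(\omega)-d(\A_i,\A_l)\varphi_i(\omega)\overline{\varphi_l(\omega)}\big|\le16\epsilon=\delta^3/2
\end{align*}
for every $\omega$, and so $|F|\ge\delta^3/2$ on the set in \eqref{edge}. The frequencies of $F$ are distinct, so $\int|F|^2\,\mathrm d\lambda\le1/(|\A_i||\A_l|)$. The set therefore has measure at most $4/(\delta^6|\A_i||\A_l|)$. All parts have size at least $N/(2k_{\max})$ for large $N$, so we may take $C=16k_{\max}^2/\delta^6$.
\end{proof}

\subsection{Targets that No Detector Can See}

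Assign an energy $W_i>0$ to each part, and write $W(S)=\sum_{i\in S}W_i$. Let $P_W$ be the law of
\begin{align}\label{planted}
\mathbf y_n=\sqrt{W_i/|\A_i|}\,\ee^{\jj n\omega_0}\mathbf u+\mathbf g_n,\qquad n\in\A_i,\ i\in V.
\end{align}
Here $\omega_0$ is uniform on the circle, $\mathbf u$ is uniform on the unit sphere of $\mathbb C^T$, and $\omega_0$, $\mathbf u$ and the noise are independent. Energies proportional to $|\A_i|$ give the physical target in \eqref{model}. Other choices will be used to show that noise alone produces high peaks.

\begin{proposition}\label{prop:invisible}
Fix $\eta\in(0,1)$, $\delta\in(0,\eta/10]$ and $C$. Suppose that a $(\delta,C)$-model of $\A$ and the energies satisfy
\begin{align}\label{budget}
I_T(W(S))\le(1-\eta)\ln N\ \text{ for all independent }S,\qquad I_T(W(V))\le(2-\eta)\ln N.
\end{align}
Then the total variation distance between $P_W$ and $P_0$ tends to zero, uniformly in $T$, the array, the model and the energies.
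\end{proposition}

\begin{proof}
For $S\subseteq V$, the likelihood ratio of the parts in $S$, given $\omega_0=\omega$, is
\begin{align*}
M_S(\omega)=\E_{\mathbf u}\exp\Big(2\Re\sum_{i\in S}\sqrt{W_i}\,\mathbf u^{\rm H}\X_i(\omega)-W(S)\Big),\qquad M_\emptyset=1.
\end{align*}
Let $\mathcal F_S$ be generated by the data in these parts. The parts are independent under $P_0$, so $\E_0[M_V(\omega)\mid\mathcal F_S]=M_S(\omega)$.

\emph{Step 1: typical size of $M_S$.} For $S\ne\emptyset$, put
\begin{align*}
R_S=\Big\|\sum_{i\in S}\sqrt{W_i}\,\X_i(\omega)\Big\|^2\Big/W(S).
\end{align*}
By the symmetry of $\mathbf u$, we have $M_S(\omega)=\ee^{-W(S)}\E_{\mathbf u}\cosh(2\sqrt{W(S)R_S}\,\Re u_1)$. This is nondecreasing in $R_S$ and has $P_0$-mean one. Thus, for every $x>0$,
\begin{align}\label{Mbound}
R_S\le T+x\quad\text{implies}\quad M_S(\omega)\le1/P_0(R_S\ge T+x).
\end{align}

Suppose that $I_T(W(S))\le h\ln N$ with $h\in\{1-\eta,2-\eta\}$. Fix $\beta\in(0,1)$ with $(1+\beta)^4-1<\eta/4$, and put $s=s_T(h\ln N)\ge W(S)$ and $x=(1+\beta)s$. Under $P_W$ given $\omega_0=\omega$, the variable $R_S$ has mean $T+W(S)$ and variance $T+2W(S)$. By Chebyshev's inequality and \eqref{Iprop}, it exceeds $T+x$ with probability at most
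\begin{align*}
\frac{T+2s}{\beta^2s^2}\le\frac3{\beta^2h\ln N}.
\end{align*}
Under $P_0$, $R_S$ is $\mathrm{Gamma}(T)$. Since $\Gamma(T)\le\ee^{1-T}T^{T-1/2}$, its density at $T+v$ is at least $\sqrt T\,\ee^{-1-I_T(v)}/(T+v)$ for $v\ge0$. Integrate over $x\le v\le(1+\beta)x$. For large $N$ we have $x\ge\sqrt T$, and therefore
\begin{align*}
P_0(R_S\ge T+x)\ge\frac{\beta x\sqrt T}{\ee\,(T+2x)}\,\ee^{-I_T((1+\beta)^2s)}\ge\frac\beta9N^{-(1+\beta)^4h}\ge N^{-h-\eta/2}.
\end{align*}
Together with \eqref{Mbound} and a union bound over at most $2^C+1$ conditions, this shows that the event
\begin{align*}
\mathcal E_\omega=\big\{M_S(\omega)\le N^{1-\eta/2}\text{ for all independent }S,\ \ M_V(\omega)\le N^{2-\eta/2}\big\}
\end{align*}
has probability $1-o(1)$ under $P_W$ given $\omega_0=\omega$. Put $f_\omega=M_V(\omega)\mathbf 1_{\mathcal E_\omega}$ and $Z=\int f_\omega\,\mathrm d\lambda(\omega)$. Then $\E_0f_\omega\le1$ and $\E_0Z=1-o(1)$.

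\emph{Step 2: two frequencies.} For $\nu=\omega'-\omega$, let
\begin{align*}
S=\{i:|\varphi_i(\nu)|>\delta\},\qquad r=\max_{i\notin S}|\varphi_i(\nu)|\le\delta,
\end{align*}
with $r=0$ if $S=V$. In all cases,
\begin{align}\label{crude}
\E_0f_\omega f_{\omega'}\le N^{2-\eta/2}.
\end{align}

Suppose now that $S$ is independent, and condition on $\mathcal F_S$. Then $f_\omega$ is a function of $(\X_i(\omega))_{i\notin S}$, and $f_{\omega'}$ is a function of $(\X_i(\omega'))_{i\notin S}$. After each $\X_i(\omega')$ is multiplied by a suitable constant phase, the corresponding real coordinates form independent Gaussian pairs with correlations $|\varphi_i(\nu)|\le r$. Lemma~\ref{lem:nelson} and the bounds $f_\omega,f_{\omega'}\le N^2$ give
\begin{align*}
\E_0[f_\omega f_{\omega'}\mid\mathcal F_S]\le N^{4r}\,\E_0[f_\omega\mid\mathcal F_S]^{\frac1{1+r}}\,\E_0[f_{\omega'}\mid\mathcal F_S]^{\frac1{1+r}}.
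\end{align*}
The definition of $\mathcal E_{\omega'}$ implies
\begin{align*}
\E_0[f_{\omega'}\mid\mathcal F_S]\le M_S(\omega')\,\mathbf 1\{M_S(\omega')\le N^{1-\eta/2}\}.
\end{align*}
Taking expectations and applying Jensen's inequality to the factor containing $f_\omega$, we get
\begin{align}\label{fine}
\E_0f_\omega f_{\omega'}\le
\begin{cases}
N^{4r},&S=\emptyset,\\
N^{4\delta+1-\eta/2},&S\text{ any independent set}.
\end{cases}
\end{align}

\emph{Step 3: integration.} Let $\Omega=\{\nu:\max_i|\varphi_i(\nu)|>(\ln N)^{-2}\}$. By \eqref{parseval}, $\lambda(\Omega)\le C^2(\ln N)^4/N$. For large $N$, every $\nu\notin\Omega$ has $S=\emptyset$ and $N^{4r}\le\ee^{4/\ln N}$. By \eqref{edge}, the set of $\nu$ for which $S$ is not independent has measure at most $C^3/N^2$. Hence \eqref{crude} and \eqref{fine} yield
\begin{align*}
\E_0Z^2\le\ee^{4/\ln N}+C^2(\ln N)^4N^{4\delta-\eta/2}+C^3N^{-\eta/2}=1+o(1).
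\end{align*}
It follows that $\E_0|Z-1|\to0$. Finally, $\mathrm dP_W/\mathrm dP_0-Z$ is nonnegative and has $P_0$-mean $o(1)$. Thus $\E_0|\mathrm dP_W/\mathrm dP_0-1|\to0$. All the estimates depend only on $N$, $\eta$, $\delta$ and $C$.
\end{proof}

\subsection{An Extremal Problem on Graphs}

For parts of equal size, the signal in \eqref{planted} has amplitude $\sum_i\sqrt{W_i/k}$ in the beam of the whole array. The next lemma shows how large this amplitude can be made under the constraints suggested by \eqref{budget}.

\begin{lemma}\label{lem:graph}
For every simple graph $H$ on $V=\{1,\ldots,k\}$, there are $w_i>0$ such that $w(S)\le1$ for all independent $S$, $w(V)\le2$, and
\begin{align}
\Big(\sum_{i=1}^k\sqrt{w_i/k}\Big)^2\ge\kappa(p(\rho_H)).
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: duality.} Let $w$ maximize $J=\sum_i\sqrt{w_i/k}$ over nonnegative vectors satisfying the constraints. All $w_i$ are positive, because a strictly positive feasible vector exists and the square root has infinite slope at zero. The constraints are linear, so there are multipliers $\mu_S\ge0$, indexed by the independent sets, and $\mu\ge0$ such that
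\begin{align}\label{kkt}
\frac1{2\sqrt{kw_i}}=\mu+\sum_{S\ni i}\mu_S,\qquad \frac J2=2\mu+\sum_S\mu_S.
\end{align}
The second identity follows from the first by multiplying by $w_i$, summing, and using complementary slackness. Put
\begin{align*}
m=\mu+\sum_S\mu_S>0,\qquad t=\frac\mu m,\qquad c_i=\frac1{2m\sqrt{kw_i}}>0.
\end{align*}
Then $k^{-1}\sum_i1/c_i=2mJ$ and $1+t=J/(2m)$, so
\begin{align}\label{dual}
J^2=\frac1k\sum_i\frac{1+t}{c_i}.
\end{align}

If $t=1$, then every $c_i=1$ and $J^2=2$, which suffices. Assume $t<1$. Let $\mathbf S$ be a random independent set with probabilities proportional to $\mu_S$, and let $b_i=\Pr(i\in\mathbf S)$. By \eqref{kkt}, $c_i=b_i+t(1-b_i)$. Define
\begin{align*}
d_i=1+t-c_i=(1-b_i)+tb_i,\qquad z_i=\frac{d_i}{c_i},\qquad \gamma_i=\frac{t(1-b_i)}{c_i}\in[0,1].
\end{align*}
Let $\bar z$ and $\bar\gamma$ denote averages over $i$. By \eqref{dual}, $J^2=1+\bar z$. Also $tz_i\le1$, since $c_i\ge t$ and $d_i\le1$.

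\emph{Step 2: counting edges.} We claim that
\begin{align}\label{count}
2\rho_H\le\bar z^2+2\bar\gamma^2.
\end{align}
Consider the random variables
\begin{align*}
\xi_i=(1+t)\big(\mathbf 1\{i\in\mathbf S\}-b_i\big)+\sqrt t\,(2b_i-1).
\end{align*}
They satisfy $\E\xi_i^2=t+(1-t)^2b_i(1-b_i)=c_id_i$. Put $v_i=\xi_i/\sqrt{c_id_i}$ if $d_i>0$, and $v_i=1$ otherwise, so that $\E v_i^2=1$. The numbers
\begin{align*}
K_{il}=z_iz_l\,(1-\E v_iv_l)+2\gamma_i\gamma_l
\end{align*}
are nonnegative, and
\begin{align*}
\frac1{k^2}\sum_{i,l}K_{il}=\bar z^2-\E\Big(\frac1k\sum_iz_iv_i\Big)^2+2\bar\gamma^2\le\bar z^2+2\bar\gamma^2.
\end{align*}
So \eqref{count} follows once we show that $K_{il}\ge2$ on every edge.

Let $il$ be an edge. The events $i\in\mathbf S$ and $l\in\mathbf S$ are disjoint, so $\Delta=1-b_i-b_l\ge0$. Direct expansion gives
\begin{align*}
d_id_l-c_ic_l&=(1-t^2)\Delta,\\
\E\xi_i\xi_l&=-(1+t)^2b_ib_l+t(2b_i-1)(2b_l-1)=-c_ic_l+t(1+t)\Delta.
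\end{align*}
Put $\zeta=\sqrt{z_iz_l}$. The first identity says that $\zeta^2-1=(1-t^2)\Delta/(c_ic_l)$. In particular $\zeta\ge1$ and $d_i,d_l>0$. The second identity and the inequality $(1-b_i)(1-b_l)\ge\Delta$ now give
\begin{align*}
\E v_iv_l=\frac1\zeta\Big(-1+\frac{t(\zeta^2-1)}{1-t}\Big),\qquad
\gamma_i\gamma_l\ge\frac{t^2(\zeta^2-1)}{1-t^2}.
\end{align*}
Consequently,
\begin{align*}
K_{il}-2&\ge\zeta^2+\zeta-2-\frac{t\zeta(\zeta^2-1)}{1-t}+\frac{2t^2(\zeta^2-1)}{1-t^2}
=\frac{(\zeta-1)(1-t\zeta)\big((1+t)\zeta+2\big)}{1-t^2}.
\end{align*}
This is nonnegative because $\zeta\ge1$ and $t\zeta\le1$. Thus \eqref{count} holds.

\emph{Step 3: conclusion.} If $\bar z\ge1$, then $J^2\ge2$, which suffices. Otherwise write $\bar z=2\sqrt{a(1-a)}$ with $0\le a<1/2$. We show that $\bar\gamma\le a$. If $t=0$, then $\bar\gamma=0$. If $t>0$, then $z_i=t(1-\gamma_i)+\gamma_i/t$, and hence
\begin{align*}
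\bar z=t(1-\bar\gamma)+\bar\gamma/t\ge2\sqrt{\bar\gamma(1-\bar\gamma)}.
\end{align*}
The case $\bar\gamma\ge1/2$ would give $\bar z\ge(t+1/t)/2\ge1$. So $\bar\gamma<1/2$, and the last display gives $\bar\gamma\le a$.

By \eqref{count}, $\rho_H\le2a(1-a)+a^2=1-(1-a)^2$. Therefore $1/2<1-a\le p(\rho_H)$, and $J^2=\kappa(1-a)\ge\kappa(p(\rho_H))$.
\end{proof}

\subsection{Arrays with a Uniform Core}

We next prove the upper bounds and construct the arrays that attain the limits.

\begin{lemma}\label{lem:aperture}
Fix $h,\beta>0$. Let $R$ be a random real trigonometric polynomial of degree at most $D$, where $1\le D\le N^{h+o(1)}$, and suppose that $R(\omega)$ is $\mathrm{Gamma}(T)$ for every $\omega$. Then, uniformly in $T$,
\begin{align}
\Pr\big(\max_\omega R(\omega)>T+(1+\beta)s_T(h\ln N)\big)\to0.
\end{align}
\end{lemma}

\begin{proof}
Choose $\theta\in(0,1)$ with $(1+\theta)/(1-\theta)\le1+\beta$, and take a uniform grid of $\lceil\pi D/\theta\rceil$ frequencies. By Bernstein's inequality $\|R'\|_\infty\le D\|R-T\|_\infty$, the maximum of $|R-T|$ on the grid is at least $(1-\theta)\|R-T\|_\infty$. The Chernoff bounds for the gamma distribution and \eqref{Iprop} give
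\begin{align*}
\Pr(|R(\omega)-T|>x)\le\ee^{-I_T(x)}+\ee^{-x^2/(2T)}\le2\ee^{-I_T(x)}.
\end{align*}
At $x=(1+\theta)s_T(h\ln N)$, this is at most $2N^{-(1+\theta)h}$. A union bound over the grid finishes the proof.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $\A_N$ have aperture at most $N^{2+o(1)}$ and contain an arithmetic progression $\B_N$, possibly empty, with $|\B_N|/N\to q$. Put $p=\max\{q,1/2\}$.
\begin{enumerate}
\item[(a)] If $T=o(\ln N)$, then $\tau_{\A_N}\le(2\kappa(p)+o(1))\ln N$.
\item[(b)] Let $T$ be arbitrary, fix $\varepsilon>0$, and suppose that $\SNR_{\rm int}\ge(1+\varepsilon)\SNR_*(p)$. Apply the level-$\alpha$ GLRT to $\A_N$ when $\SNR_*(p)=s_T(2\ln N)$, and to $\B_N$ otherwise. Its detection probability tends to one, uniformly in $\omega_0$ and $\mathbf x$.
\end{enumerate}
\end{proposition}

\begin{proof}
We omit the index $N$. Lemma~\ref{lem:aperture} applies to $\|\X_\A\|^2$ with $h=2$. It applies to $\|\X_\B\|^2$ with $h=1$, after rescaling $\omega$ by the common difference of $\B$.

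(a) Here $T+s_T(h\ln N)=(h+o(1))\ln N$. This settles the cases $q\le1/2$ and $\B=\A$. In the remaining case, put $u=\|\X_\B(\omega)\|/\sqrt{\ln N}$ and $v=\|\X_{\A\setminus\B}(\omega)\|/\sqrt{\ln N}$. Lemma~\ref{lem:aperture} also applies to $\|\X_\B\|^2+\|\X_{\A\setminus\B}\|^2$, with $h=2$ and $2T$ in place of $T$. So, with probability tending to one, $u\le1+o(1)$ and $u^2+v^2\le2+o(1)$ for all $\omega$. Then $u+v\le2+o(1)$, and
\begin{align*}
\frac{\|\X_\A(\omega)\|}{\sqrt{\ln N}}&\le\sqrt q\,u+\sqrt{1-q}\,v+o(1)\\
&=\big(\sqrt q-\sqrt{1-q}\big)u+\sqrt{1-q}\,(u+v)+o(1)\le\sqrt q+\sqrt{1-q}+o(1).
\end{align*}

(b) Put $s=s_T(2\ln N)$ when $\A$ is used, and $s=s_T(\ln N)$ when $\B$ is used. The latter case occurs only if $p=q>1/2$, because $s_T(2\ell)\le2s_T(\ell)$. In both cases, the selected sensors receive a signal energy $W\ge(1+\varepsilon/2)s$ for large $N$. By Lemma~\ref{lem:aperture}, the threshold for their squared beam norm is eventually at most $T+(1+\varepsilon/4)s$. At $\omega_0$, that squared norm has mean $T+W$ and variance $T+2W$. By Chebyshev's inequality and \eqref{Iprop}, the miss probability is at most a constant, depending on $\varepsilon$, times $(T+2W)/W^2\le3/\ln N$.
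\end{proof}

\begin{lemma}\label{lem:construction}
For every $\rho\in[0,1]$, there are arrays $\A_N^\star$ of aperture $O(N^2\ln N)$ that contain $\lfloor\sqrt{1-\rho}\,N\rfloor$ consecutive integers and satisfy $\rho(\A_N^\star)\to\rho$.
\end{lemma}

\begin{proof}
Put $m=\lfloor\sqrt{1-\rho}\,N\rfloor$ and $D=\lceil N^2\ln N\rceil$. Take $n_i=i$ for $i\le m$, and draw $n_{m+1},\ldots,n_N$ independently and uniformly from $\{m+1,\ldots,m+D\}$. The positions are distinct with probability at least $1-N^2/D$.

Let $\mathcal P$ be the set of ordered pairs of distinct indices that are not both at most $m$. Then $|\mathcal P|=(\rho+o(1))N^2$. For two different pairs in $\mathcal P$, consider the equation $n_i-n_l=n_{i'}-n_{l'}$. If some random position has a nonzero net coefficient, the equation holds with probability at most $1/D$. Otherwise $i=i'$ or $l=l'$, and the equation asserts that two different fixed positions are equal, which is false.

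By Markov's inequality, with probability at least $1/2$ no more than $2N^4/D=o(N^2)$ of these equations hold. For large $N$, some outcome therefore has distinct positions and $|\mathcal P|-o(N^2)$ distinct differences over $\mathcal P$. The remaining pairs contribute at most $2N$ further differences.
\end{proof}

\subsection{The Sharp Threshold and SNR Limits}

\begin{theorem}\label{thm:threshold}
Fix $\alpha\in(0,1)$ and $\rho\in[0,1]$, let $T=o(\ln N)$, and put $p=p(\rho)$. Every sequence of arrays with $\liminf\rho(\A_N)\ge\rho$ satisfies
\begin{align}\label{mainthreshold}
\liminf_{N\to\infty}\frac{\tau_{\A_N}}{2\ln N}\ge1+2\sqrt{p(1-p)}.
\end{align}
For the arrays $\A_N^\star$ of Lemma~\ref{lem:construction}, the ratio converges to the right-hand side. For the ULA, it converges to $1$.
\end{theorem}

\begin{proof}
Fix $\eta\in(0,1/2)$, and put $\delta=\eta/10$ and $\kappa'=\kappa(p(\max\{\rho-3\delta,0\}))$. For large $N$, take the model given by Lemma~\ref{lem:model} and the weights given by Lemma~\ref{lem:graph}. Set $W_i=(1-\eta)w_i\ln N$. Since $I_T(s)\le s$, these energies satisfy \eqref{budget}.

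Under $P_W$, we have $\X_{\A_N}(\omega_0)=m\mathbf u+\mathbf g$, where $\mathbf g\sim\mathcal{CN}(\mathbf 0,\mathbf I_T)$ and
\begin{align*}
m^2=\Big(\sum_i\sqrt{|\A_i|W_i/N}\Big)^2\ge(1-\eta-o(1))\,\kappa'\ln N.
\end{align*}
Also $\E\|\mathbf g\|^2=T=o(\ln N)$. Hence the event
\begin{align*}
\max_\omega L_{\A_N}(\omega)>2(1-2\eta)\,\kappa'\ln N
\end{align*}
has $P_W$-probability tending to one. It depends only on the data, so by Proposition~\ref{prop:invisible} its $P_0$-probability also tends to one. As $\alpha<1$, eventually $\tau_{\A_N}\ge2(1-2\eta)\kappa'\ln N$. Letting $\eta\to0$ proves \eqref{mainthreshold}.

The matching upper bound is Proposition~\ref{prop:upper}(a) with $q=\sqrt{1-\rho}$. The ULA is the case $\rho=0$.
\end{proof}

Theorem~\ref{thm:threshold} governs a threshold crossing at the true frequency, which is the notion of detection in \cite{emnomp}. The next theorem allows any decision rule that declares a target present.

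\begin{theorem}\label{thm:snr}
Fix $\alpha,\varepsilon\in(0,1)$ and $\rho\in[0,1]$, let $T=T(N)\ge1$ be arbitrary, and put $p=p(\rho)$.
\begin{enumerate}
\item[(a)] Suppose that $\liminf\rho(\A_N)\ge\rho$ and $\SNR_{\rm int}\le(1-\varepsilon)\SNR_*(p)$. Every sequence of detectors with false alarm probability at most $\alpha$ has detection probability at most $\alpha+o(1)$, on average over a uniform $\omega_0$ and a uniform direction of $\mathbf x$, and hence also in the worst case.
\item[(b)] For the arrays $\A_N^\star$, there are detectors with false alarm probability at most $\alpha$ whose detection probability tends to one, uniformly over all targets with $\SNR_{\rm int}\ge(1+\varepsilon)\SNR_*(p)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) is Proposition~\ref{prop:upper}(b). For (a), we may assume $\SNR_{\rm int}>0$. Take $\eta=\varepsilon/2$, $\delta=\varepsilon/20$, the model given by Lemma~\ref{lem:model}, and $W_i=\SNR_{\rm int}|\A_i|/N$. Then $P_W$ is the averaged alternative in the statement.

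For large $N$, every independent set satisfies $|S|^2/k^2\le1-\rho_H\le p^2+3\delta$. Since $p\ge1/2$, its parts contain at most a fraction $p(1+6\delta)+o(1)$ of the sensors. Therefore, eventually,
\begin{align*}
W(S)\le(1-\varepsilon)(1+6\delta+o(1))\,s_T(\ln N)\le(1-\eta)\,s_T(\ln N).
\end{align*}
Also $W(V)\le(1-\varepsilon)s_T(2\ln N)$. The convexity of $I_T$ gives \eqref{budget}. By Proposition~\ref{prop:invisible}, every detector has the same rejection probability under $P_W$ as under $P_0$, up to $o(1)$.
\end{proof}

For the ULA, the limit in Theorem~\ref{thm:snr} is $s_T(\ln N)$. The least possible SNR penalty at coarray density $\rho$ is thus
\begin{align}\label{penalty}
\frac{\SNR_*(p)}{s_T(\ln N)}\to
\begin{cases}
1/p,&T/\ln N\to0,\\
\min\{1/p,\sqrt2\},&T/\ln N\to\infty.
\end{cases}
\end{align}

\subsection{Comparison with Nested and Coprime Arrays}

For the standard two-part designs, the same argument gives exact first-order values without the regularity lemma.

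\begin{corollary}\label{cor:two}
Let $\A_N$ have aperture at most $N^{2+o(1)}$ and be the disjoint union of an arithmetic progression $\A_1$ and a set $\A_2$, where $|\A_1|/N\to q\in[1/2,1)$. Suppose that the differences $n-n'$ with $(n,n')\in\A_1\times\A_2$ are distinct. If $T=o(\ln N)$, then $\tau_{\A_N}/(2\ln N)\to\kappa(q)$. For arbitrary $T$, both conclusions of Theorem~\ref{thm:snr} hold for $\A_N$ with $\SNR_*(q)$ in place of $\SNR_*(p)$.
\end{corollary}

\begin{proof}
The upper bounds follow from Proposition~\ref{prop:upper}. Since the differences are distinct, $\int|\varphi_1\overline{\varphi_2}|^2\,\mathrm d\lambda=1/(|\A_1||\A_2|)$. So the two parts, joined by an edge, form a $(\delta,C)$-model for every $\delta$ and all large $N$, with $C$ depending only on $\delta$ and $q$. The nonempty independent sets are the two singletons. Repeat the proof of Theorem~\ref{thm:threshold} with $W_1=W_2=(1-\eta)\ln N$, which gives $m^2=(1-\eta)(\kappa(q)+o(1))\ln N$. Repeat the proof of Theorem~\ref{thm:snr}(a), noting that an independent set contains at most a fraction $q+o(1)$ of the sensors.
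\end{proof}

The corollary applies with $q=1/2$ to the balanced nested and coprime arrays
\begin{align*}
&\{1,\ldots,M\}\cup\{(M+1)i:1\le i\le M\},\\
&\{Mi:0\le i\le M\}\cup\{(M+1)i:1\le i\le M-1\},
\end{align*}
each of which has $N=2M$ sensors. For fixed $T$, they asymptotically need twice the SNR of the ULA, whichever detector is used. Their coarray densities are at most $1/2+o(1)$, so the arrays $\A_N^\star$ of the same density do strictly better. The comparison concerns coarray size only: the nested coarray has no holes, and no such property is claimed for $\A_N^\star$.

An unbalanced nested array with $1/2<q<1$ has positions of variance $\Lambda\asymp N^4$. For fixed $T$, inserting this variance into \eqref{rice} gives the threshold $(4+o(1))\ln N$. The true threshold is $(2\kappa(q)+o(1))\ln N$, which is smaller by a constant factor. The variance formula therefore does not carry over from the ULA to general large arrays at a fixed false alarm probability.

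\section{Numerical Evaluation}

Table~\ref{tab} evaluates the closed forms \eqref{mainthreshold} and \eqref{penalty}. Its entries are limits as $N\to\infty$, and no simulation is involved.

\begin{table}[htbp]
\centering
\caption{Least possible asymptotic penalty relative to the ULA, in dB}
\label{tab}
\begin{tabular}{lcccccc}
\hline
Coarray density $\rho$ & $0.02$ & $0.1$ & $0.25$ & $0.5$ & $2/3$ & $\ge3/4$\\
\hline
GLRT threshold, fixed $T$ & $0.79$ & $1.59$ & $2.26$ & $2.81$ & $2.98$ & $3.01$\\
SNR of the best detector, fixed $T$ & $0.04$ & $0.23$ & $0.62$ & $1.51$ & $2.39$ & $3.01$\\
SNR of the best detector, $T/\ln N\to\infty$ & $0.04$ & $0.23$ & $0.62$ & $1.51$ & $1.51$ & $1.51$\\
\hline
\end{tabular}
\end{table}

For small $\rho$, the threshold factor is $1+\sqrt{2\rho}+O(\rho^{3/2})$, so even a low coarray density raises the threshold noticeably. Minimum-redundancy arrays with hole-free coarrays have $\liminf\rho(\A_N)\ge2/3$ by Wichmann's construction \cite{wichmann}, and their aperture is below $N^2$. For fixed $T$, their asymptotic threshold penalty thus lies between $2.98$ dB and $10\log_{10}2\approx3.01$ dB.

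\section{Conclusion}

For one sinusoid in white Gaussian noise of known variance, we have found the sharp first-order tradeoff between coarray size and detection sensitivity over all integer arrays. At coarray density $\rho$, with $p=\max\{1/2,\sqrt{1-\rho}\}$ and $T=o(\ln N)$, the least possible CFAR threshold is asymptotically $1+2\sqrt{p(1-p)}$ times that of the ULA. For any number of snapshots, the least SNR at which reliable detection is possible is asymptotically $\min\{s_T(\ln N)/p,\,s_T(2\ln N)\}$. Because of the regularity lemma, the general lower bounds come with no useful convergence rate. We have not determined the threshold law when $T$ is of order $\ln N$ or larger, or the best tradeoff among arrays whose coarray has no holes.

\end{document}
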